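# A Least Squares Proof of Murphy's Theorem on Exponential Penalty Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Murphy's theorem that his exponential penalty algorithm is asymptotically a Newton method is proved by evaluating one sum of squares at one point. The setting is a twice continuously differentiable convex program with a unique solution, independent binding gradients and strict complementarity; no Hessian has to be nonsingular. The superlinear rate that Murphy inferred from the theorem fails for some admissible parameters, and two sufficient conditions for it are given.

---

Murphy [9] studied the nonlinear program NLP,

$$\underset{x\in E^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

using a safeguarded form of the exponential multiplier method [7], [11]. Its parameters are sequences $r_k\ge1$ and $U_k>L_k>0$ with

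$$r_k\to\infty,\quad U_k\to\infty,\quad L_k\to0,\quad r_kL_k\to\infty,\quad U_k/r_k\to0. \tag{2}$$

Starting from positive multipliers $\lambda^1$, it repeats two steps.

**Step 1:** Take a minimizer $x_k$ of

$$P_k(x)=f(x)+\sum_{i=1}^m\frac{\lambda_i^k}{r_k}\exp[r_kg_i(x)]. \tag{3}$$

**Step 2:** Put

$$\gamma_i^k=\lambda_i^k\exp[r_kg_i(x_k)],\qquad \lambda_i^{k+1}=\min[U_k,\max[L_k,\gamma_i^k]]. \tag{4}$$

As in [9], the minimum in Step 1 is taken to be attained. We assume the following.

1. The functions $f,g_1,\dots,g_m$ are convex and twice continuously differentiable.
2. NLP has exactly one solution $x^*$, with Kuhn–Tucker multiplier $\lambda^*$.
3. The constraints binding at $x^*$ are $1,\dots,p$, with $p\ge1$. Their gradients at $x^*$ are linearly independent, and $\lambda_1^*,\dots,\lambda_p^*$ are positive.

Murphy's hypotheses contain these. (The smoothness is implicit in his Hessian calculations, and his theorem is empty when $p=0$.) He also assumes Slater's condition, a compact feasible region and strict convexity of one function. We do not use them.

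A prime denotes transposition, and a bar selects the first $p$ components of a vector. We write $\Lambda(\lambda)=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $f^*=f(x^*)$. Let $B(x)$ have rows $\nabla g_1(x)',\dots,\nabla g_p(x)'$. Near $x^*$ it has the continuous right inverse $R(x)=B(x)'[B(x)B(x)']^{-1}$.

For convergence of the iterates, [9] appeals to earlier work, including [3]. We include a proof so that nothing has to be imported. It is the usual penalty argument [4], with an index set $S$ added because $r_k$ need not be monotone.

**Lemma 1.** *Under (2) and assumptions 1–3, $x_k\to x^*$, $\gamma^k\to\lambda^*$ and $\lambda^k\to\lambda^*$.*

**Proof.** Let $\rho=\frac12\min_{i\le p}\lambda_i^*$, and let $S$ be the set of $k\ge2$ for which $r_k\ge r_{k-1}$ or $|\lambda^k-\lambda^*|\le\rho$. It is infinite because $r_k\to\infty$. For now, take all limits along $S$. Since $L_{k-1}\le\lambda_i^k\le U_{k-1}$, either alternative together with (2) gives

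$$\lambda_i^k/r_k\to0\ \text{ for all } i,\qquad r_k\lambda_i^k\to\infty\ \text{ for } i\le p. \tag{5}$$

Take any sphere $\Sigma$ centered at $x^*$ and so small that the nonbinding constraints hold on it. By uniqueness of $x^*$ and compactness, $\max\{f-f^*,g_1,\dots,g_p\}\ge\delta$ on $\Sigma$ for some $\delta>0$. Using $e^t\ge t^2/2$ for $t\ge0$, at each point of $\Sigma$ we have

$$P_k\ge f^*+\delta\qquad\text{or}\qquad P_k\ge\min_\Sigma f+\tfrac12\delta^2\min_{i\le p}r_k\lambda_i^k .$$

On the other hand, $P_k(x^*)\to f^*$. So eventually $P_k>P_k(x^*)$ on all of $\Sigma$, and convexity places $x_k$ inside $\Sigma$. Hence $x_k\to x^*$.

There is then an $\varepsilon>0$ such that, eventually,

$$g_i(x_k)\le-\varepsilon\quad\text{for } i>p. \tag{6}$$

For these $i$, (5) gives $\gamma_i^k\le r_ke^{-\varepsilon r_k}\to0$. Multiplying the equation $\nabla P_k(x_k)=0$ by $R(x_k)'$ now yields

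$$\bar\gamma^k=-R(x_k)'\Big[\nabla f(x_k)+\sum_{i>p}\gamma_i^k\nabla g_i(x_k)\Big]\to-R(x^*)'\nabla f(x^*)=\bar\lambda^* .$$

Thus $\gamma^k\to\lambda^*$, and so $\lambda^{k+1}\to\lambda^*$ by (4). In particular, $k+1\in S$ for every large $k\in S$. Therefore $S$ contains all large integers. ∎

We next define the matrix in Murphy's theorem. Write $B_k=B(x_k)$, $\Lambda_k=\Lambda(\lambda^k)$, $\Gamma_k=\Lambda(\gamma^k)$ and

$$H_k=\operatorname{diag}\big(\exp[r_kg_i(x_k)]\big)_{i\le p},$$

so that $\Gamma_k=\Lambda_kH_k$. The Hessian of $P_k$ at $x_k$ is $W_k=A_k+r_kB_k'\Gamma_kB_k$, where

$$A_k=\nabla^2f+\sum_{i=1}^m\gamma_i^k\nabla^2g_i+\sum_{i>p}r_k\gamma_i^k\,\nabla g_i\nabla g_i' \tag{7}$$

and all derivatives are taken at $x_k$. The matrix in question is

$$M_k=H_kB_kW_k^{+}B_k'H_k. \tag{8}$$

Here $W_k^+$ is the inverse of $W_k$ if it exists, and the Moore–Penrose inverse otherwise.

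Murphy writes $W_k^{-1}$, but his hypotheses allow $W_k$ to be singular. For example, let $f=s^2-s+t^4$, $g_1=s$ and $g_2=s^2+t^4-1$. Every $x_k$ has $t=0$, so the second row of $W_k$ vanishes. Definition (8) covers both cases.

Formula (22) of [9] differs from (8) in two further details. It has $\Lambda(\lambda^{k+1})$ for $\Gamma_k$, and these are equal for large $k$ by Lemma 1. It also has $L_k$ for $\lambda_i^k$ in the nonbinding terms. We use only the boundedness of those weights, so the proof below applies to either version.

Earlier treatments of such matrices compute the inverse of $B(A+B'QB)^{-1}B'$ in the form $Q+K$. Murphy, following Mangasarian [8], does so by differentiating with respect to the penalty parameter and integrating. The identity also follows from the Sherman–Morrison–Woodbury formula or from block inversion [5], [6]. The shortest derivation we know is Park's [10, Section 5], which uses a constrained minimum formula for the inverse of a Schur complement. All of these require $A+B'QB$ to be nonsingular.

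The next lemma avoids that inverse altogether. Its ingredients are not new. The minimum it uses is the classical one behind ridge regression and parallel sums [1], and right inverses serve as test vectors in [10]. We write $X\preceq Y$ when $Y-X$ is positive semidefinite.

**Lemma 2.** *Let $A$ and $Q$ be symmetric positive semidefinite, let $BR=I$, and let $W=A+B'QB$. Then*

$$0\preceq Q-QBW^+B'Q\preceq R'AR. \tag{9}$$

**Proof.** Fix $v$, put $b=B'Qv$, and consider

$$\psi(d)=d'Ad+(Bd-v)'Q(Bd-v)=d'Wd-2b'd+v'Qv .$$

Since $\psi\ge0$, the vector $b$ is orthogonal to the null space of $W$. So $\psi$ is least at $d=W^+b$, where it equals $v'(Q-QBW^+B'Q)v$. This value lies between $0$ and $\psi(Rv)=v'R'ARv$. ∎

**Theorem 1** (Murphy). *Under (2) and assumptions 1–3, $r_kM_k\to\Lambda(\lambda^*)^{-1}$.*

**Proof.** The matrices $A_k$ are positive semidefinite by convexity. They are bounded by Lemma 1, since (6) gives $r_k\gamma_i^k\le\lambda_i^kr_ke^{-\varepsilon r_k}\to0$ for $i>p$. The matrices $R_k=R(x_k)$ exist for large $k$ and are also bounded. Apply Lemma 2 with $Q=r_k\Gamma_k=r_k\Lambda_kH_k$ and divide by $r_k$:

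$$0\preceq\Gamma_k-\Lambda_k(r_kM_k)\Lambda_k\preceq R_k'A_kR_k/r_k\to0. \tag{10}$$

Both $\Gamma_k$ and $\Lambda_k$ tend to the invertible matrix $\Lambda(\lambda^*)$, and the result follows. ∎

To see the connection with Newton's method, consider the concave dual function

$$\varphi_k(\mu)=\min_x\Big\{P_k(x)+\sum_{i\le p}\frac{\mu_i-\lambda_i^k}{r_k}\exp[r_kg_i(x)]\Big\}-\sum_{i\le p}\frac{\mu_i}{r_k}.$$

Suppose $W_k$ is nonsingular. By the implicit function theorem, at $\mu=\bar\lambda^k$ the gradient of $\varphi_k$ has components $(\exp[r_kg_i(x_k)]-1)/r_k$ and its Hessian is $-M_k$. For large $k$ the Newton step is therefore $s_k=M_k^{-1}\nabla\varphi_k$, and (4) reads

$$\bar\lambda^{k+1}-\bar\lambda^k=r_k\Lambda_k\nabla\varphi_k=\Lambda_k(r_kM_k)s_k=(I+o(1))s_k. \tag{11}$$

This completes the proof of Murphy's theorem and of its Newton interpretation.

From (11), [9] infers a superlinear rate without further proof. But $\varphi_k$ changes with $k$, and the inference fails in general. Let $\eta_k=|\bar\lambda^k-\bar\lambda^*|$.

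**Example.** Take $f=x^2/2-x$, $g_1=x$ and $g_2=-x-1$, with $r_k=k$, $L_k=k^{-1/2}$ and $U_k=2k^{1/2}$. All hypotheses of [9] hold, with $x^*=0$ and $\lambda^*=(1,0)$. For large $k$ we have $\gamma_1^k=\lambda_1^{k+1}$ and $kx_k=\log(\lambda_1^{k+1}/\lambda_1^k)\to0$. Stationarity then gives

$$\tfrac12L_{k-1}e^{-k}\le\gamma_2^k=x_k+\lambda_1^{k+1}-1=O(\eta_k+\eta_{k+1}).$$

Hence $\limsup\eta_k^{1/k}\ge1/e$, which is not superlinear convergence. Since $\log\lambda_1^k=-\sum_{j\ge k}jx_j$ for large $k$, the points $x_k$ do not converge superlinearly either.

The following estimate shows what does hold. Its first term is the familiar one for multiplier methods [2], and its second comes from the nonbinding constraints.

**Theorem 2.** *Under (2) and assumptions 1–3, there are $C,\varepsilon>0$ such that, for large $k$,*

$$\eta_{k+1}\le C\eta_k/r_k+Ce^{-\varepsilon r_k/2}. \tag{12}$$

*If $p=m$, the last term can be omitted, so $\eta_{k+1}=o(\eta_k)$. For any $p$, if $r_k/k\to\infty$ then $\eta_k^{1/k}\to0$.*

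**Proof.** Let $k$ be large, and let $C$ denote constants independent of $k$. Put $\ell(x,\lambda)=f(x)+\sum_i\lambda_ig_i(x)$. By stationarity and convexity, $x_k$ minimizes $\ell(\cdot,\gamma^k)$, and $x^*$ minimizes $\ell(\cdot,\lambda^*)$ with value $f^*$.

Let $u=\bar\gamma^k-\bar\lambda^*$, so that $|u|=\eta_{k+1}$. Let $y=x^*-tR(x^*)u$ with $0<t\le1$. The nonbinding constraints hold at $y$, so Taylor's theorem at $x^*$ gives

$$\ell(y,\gamma^k)\le\ell(y,\lambda^*)+u'\bar g(y)\le f^*-t|u|^2+Ct^2|u|^2,$$

with $C$ independent of $t$. Fix $t$ with $Ct\le\frac12$. Then

$$\tfrac t2|u|^2\le f^*-\ell(y,\gamma^k)\le\ell(x_k,\lambda^*)-\ell(x_k,\gamma^k)=-u'\bar g(x_k)-\sum_{i>p}\gamma_i^kg_i(x_k).$$

For $i\le p$ we have $r_kg_i(x_k)=\log(\gamma_i^k/\lambda_i^*)-\log(\lambda_i^k/\lambda_i^*)$, and the first logarithm has the sign of $u_i$. Thus $-u'\bar g(x_k)\le C|u|\eta_k/r_k$. By (6), the last sum is $O(e^{-\varepsilon r_k})$, and it is absent if $p=m$. Solving the resulting quadratic inequality for $|u|$ proves (12) and the case $p=m$.

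Finally, suppose $r_k/k\to\infty$ and fix $\theta\in(0,1)$. By (12), the numbers $a_k=\eta_k/\theta^k$ eventually satisfy $a_{k+1}\le(a_k+1)/2$, so they are bounded. Hence $\limsup\eta_k^{1/k}\le\theta$, and $\theta$ was arbitrary. ∎

## Conclusions

Once the iterates are known to converge, Theorem 1 is the single inequality (10). The gap in that inequality is $1/r_k$ times the minimum of a sum of squares, and a right inverse of the binding Jacobian supplies a point at which the sum stays bounded.

Several steps of [9] are then unnecessary: identifying the nonbinding multipliers with their lower bound, passing to an auxiliary equality constrained program, solving a matrix differential equation, and replacing the varying matrices by fixed ones. Compared with the route through [5], [6] or [10], the proof needs no formula for an inverse Schur complement, no second inversion, and no separate treatment of singular matrices.

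The rate of convergence is a separate question from the Newton structure. Under assumptions 1–3, the binding multipliers converge superlinearly when every constraint binds, and superlinearly in the root sense when $r_k/k\to\infty$. The example shows that $r_k=k$ is not always enough.

---

1. Anderson, W. N., Jr. and R. J. Duffin, "Series and Parallel Addition of Matrices," J. Math. Anal. Appl. 26 (1969), pp. 576–594.

2. Bertsekas, D. P., *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

3. Evans, J. P. and F. J. Gould, "An Existence Theorem for Penalty Function Theory," SIAM J. Control 12, No. 3 (1974).

4. Fiacco, A. V. and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

5. Fletcher, R., "An Ideal Penalty Function for Constrained Optimization," J. Inst. Math. Appl. 15 (1975), pp. 319–342.

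6. Golub, G. H. and C. Greif, "On Solving Block-Structured Indefinite Linear Systems," SIAM J. Sci. Comput. 24 (2003), pp. 2076–2092.

7. Kort, B. W. and D. P. Bertsekas, "A New Penalty Function Method for Constrained Minimization," Proc. IEEE Conference on Decision and Control, 1972, pp. 162–166.

8. Mangasarian, O. L., "Unconstrained Methods in Optimization," Computer Sciences Technical Report 224, University of Wisconsin, 1974.

9. Murphy, F. H., "Improved Convergence Rate Results for a Class of Exponential Penalty Functions," Discussion Paper 115, Center for Mathematical Studies in Economics and Management Science, Northwestern University, 1974.

10. Park, J., "Variational Estimates for Schur Complements of Symmetric Saddle Point Problems," arXiv:2509.11434.

11. Tseng, P. and D. P. Bertsekas, "On the Convergence of the Exponential Multiplier Method for Convex Programming," Math. Programming 60 (1993), pp. 1–19.
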